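# Accelerated Zeroth-Order Block Coordinate Descent for Approximately Sparse Gradients, in Time Polylogarithmic in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth convex function of $d$ variables from values corrupted by bounded adversarial noise. When all gradients are $s$-sparse, the ZO-BCD algorithm of Cai, Lou, McKenzie and Yin reaches accuracy $\varepsilon$ with $\tilde O(s/\varepsilon)$ queries and $\tilde O(d/\varepsilon)$ arithmetic operations. We give an algorithm whose queries, total arithmetic and memory are all $\tilde O(s/\sqrt\varepsilon)$, at the same order of noise. These bounds persist, at a lower noise level, when the $s$ largest entries of each gradient merely carry a constant fraction of its norm. This covers the approximately sparse case that Cai et al. left open. For $\varepsilon\gtrsim s^{-2}$ the query bound is optimal up to logarithmic factors.

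## 1. Introduction

This paper concerns the problem
$$\operatorname*{minimize}_{x\in\mathbb R^d}\ f(x),$$
where $f$ is smooth and convex, only noisy values of $f$ are available, and $d$ is so large that a pass over all coordinates is costly. Both the number of queries and the computation between them matter.

Cai et al. (2021) assume that every gradient has at most $s$ non-zero entries. They combine compressed sensing with coordinate descent on $J$ random blocks. Write $Q=LR^2/\varepsilon$, where $L$ is the block smoothness constant and $R$ bounds the distance to a solution. By their main result (Theorem 3.1), ZO-BCD-RC finds an $\varepsilon$-optimal point in $\tilde O(JQ)$ iterations, each using $\tilde O(s/J)$ queries and $\tilde O(d/J)$ FLOPS. It requires $\varepsilon\gtrsim R\sqrt{J\sigma H/\zeta}$, where $\sigma$ bounds the noise, $H$ bounds the block Hessians and $\zeta$ is a confidence parameter.

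This result has three limitations. The rate is that of plain gradient descent, the total work is linear in $d$ for every $J$, and the sparsity must be exact. We remove all three.

### 1.1 Contributions

We propose an accelerated method, ZO-ABCD, with a single-scale variant (S) and a multiscale variant (M). The table summarizes Theorem 3.2. "Approximate" means that the $s$ largest entries carry a constant fraction of the gradient's norm.

| Method | Sparsity | Queries | Total FLOPS | Order of smallest $\varepsilon$ |
|---|---|---|---|---|
| ZO-BCD-RC | exact | $\tilde O(sQ)$ | $\tilde O(dQ)$ | $R\sqrt{J\sigma H/\zeta}$ |
| ZO-ABCD-S | exact | $\tilde O(s\sqrt Q)$ | $\tilde O(s\sqrt Q)$ | $R\sqrt{J\sigma H}$ |
| ZO-ABCD-M | approximate | $\tilde O(s\sqrt Q)$ | $\tilde O(s\sqrt Q)$ | $R\sqrt{s\sigma H}$ |
| ZO-ABCD-S | approximate | $\tilde O(sQ)$ | $\tilde O(sQ)$ | $R\sqrt{J\sigma H}$ |

The blocks may be chosen arbitrarily. Failure probability $\zeta$ costs only a factor $\log(1/\zeta)$, whereas the failure probability of ZO-BCD contains an extra term $\tilde O(J^2\varepsilon^{-1}e^{-s/(300J)})$.

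The main difficulty is acceleration under approximate sparsity. Sparse recovery then discards a constant fraction of every gradient, and momentum accumulates this bias. We *sample* the small entries instead, and use the samples only to decide which coordinates to measure directly. Few coordinates qualify, because convexity forces averages of gradients to be approximately sparse too.

### 1.2 Relation to prior work

Wang et al. (2018) exploit sparse gradients under zero-mean noise. Under bounded noise, ZORO (Cai et al., 2022) needs $O(sQ\log d)$ queries for convex functions with sparse or rapidly decaying gradients. Qiu and Tong (2024) introduced the weaker assumption adopted here and estimate a gradient with $O(s\log\log(d/s))$ queries. They, like Grapiglia and McKenzie (2025), prove unaccelerated rates for finding stationary points. All these methods do $\Omega(d)$ work per iteration.

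General accelerated methods pay a factor $d$ (Nesterov and Spokoiny, 2017), or $\sqrt d$ when $R$ is measured in $\ell_1$ (Gorbunov et al., 2022). For exactly sparse gradients, an accelerated query rate alone is unsurprising, since compressed sensing recovers the whole gradient. Our main gain in that case is the running time. For approximately sparse gradients, one might try to correct the bias by error feedback (Gao et al., 2025), but this needs the discarded entries, which we never observe.

Several of our tools are known. Accelerated coordinate descent is due to Nesterov (2012), and its implementation without full vector operations to Lee and Sidford (2013) and Fercoq and Richtárik (2015). We use linear coupling (Allen-Zhu and Orecchia, 2017) and soft-thresholded dual averaging (Xiao, 2010). The closest idea is that of Steinhardt and Duchi (2015), who sketch the inactive coordinates of a dual vector in sparse regression.

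Our estimator combines weighing designs (Hotelling, 1944), sign sketches (Alon et al., 1999), dyadic search (Cormode and Muthukrishnan, 2005), multiscale subsampling (Indyk and Woodruff, 2005) and multilevel telescoping (Giles, 2008).

### 1.3 Assumptions and notation

Let $g=\nabla f$, and translate so that the initial point is $x_0=0$. We write $\|v\|$ for the Euclidean norm, and $v_I$ for $v$ with the entries outside $I$ set to zero. The norm $\|v\|_{(s)}=\max_{|I|\le s}\|v_I\|$ is at most $\min\{\|v\|,\sqrt s\|v\|_\infty\}$. Soft thresholding, $S_\tau(a)=\operatorname{sign}(a)(|a|-\tau)_+$, acts entrywise.

Fix any partition of the coordinates into blocks $B_1,\dots,B_J$, where $J\le s\le d$. Coordinates are addressed by block and position.

**Assumption 1 (Convexity).** $f$ is convex and differentiable, and attains its minimum $f^*$ at some $x^*$ with $\|x^*\|\le R$.

Like the ZO-BCD iteration, ours is unconstrained. Cai et al. (2021) ask for bounded level sets. On $\mathbb R^d$ that would make every small vector a gradient, contradicting exact sparsity when $s<d$. We therefore use the distance to one minimizer.

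**Assumption 2 (Block smoothness).** There are $0<L\le H$ such that, for all $x$ and all $u$ supported in one block,
$$f(x+u)\le f(x)+\langle g(x),u\rangle+\tfrac12\min\{L\|u\|^2,\ H\|u\|_\infty^2\}.$$

Assumptions 1 and 6 of Cai et al. (2021) imply this with their $H$ and $L=\min\{L_{\max},H\}$. Block Lipschitz differentiability alone implies it with $H=dL$. In our guarantees, $H$ affects only the admissible noise.

**Assumption 3 (Adversarial noise).** A query at $x$ returns $E_f(x)=f(x)+\xi$ with $|\xi|\le\sigma$. The noise may depend on the entire past, including the algorithm's past random choices.

**Assumption 4 (Approximately sparse gradients).** There are $\rho\in(0,1]$ and $\kappa\ge0$ such that every gradient $v=g(x)$ satisfies
$$\|v\|_{(s)}\ge\sqrt\rho\,(\|v\|-\kappa).\tag{1}$$

Exact sparsity is the case $\rho=1$, $\kappa=0$. The case $\kappa=0$ is the assumption of Qiu and Tong (2024), which includes ZORO's compressibility. A positive $\kappa$ exempts small gradients.

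Such functions need not have low-rank Hessians. For example, let $\Pi$ be the projection onto the cone $\{x:x_1\ge\|x\|/\sqrt2\}$. Then $f=\frac12\|\Pi x\|^2$ has gradient $\Pi x$ and satisfies (1) with $s=1$, $\rho=1/2$, $\kappa=0$. Yet its Hessian is the identity inside the cone.

**Cost model.** As in Cai et al. (2021), FLOPS exclude the cost of making queries. We pass a query to the oracle as a routine that returns any requested coordinate in $\tilde O(1)$ time. Maintaining the query in an explicit array would add $\tilde O(|B_j|)$ work per query, and one pass over the support of the iterate per iteration. The notation $\tilde O$ hides polylogarithmic factors in $d$, $Q/\rho$ and $1/\zeta$.

## 2. Gradient estimators

Fix a point $y$, a block $B$, a scale $\alpha>0$ and a query radius $\delta>0$. We estimate $v_B$, where $v=\alpha g(y)$. Throughout, $\eta$ is a number satisfying
$$\eta\ge\alpha\,(H\delta/2+2\sigma/\delta).\tag{2}$$

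Many directional derivatives can be measured with the same total error as one.

**Lemma 2.1.** *Let $\chi_1,\dots,\chi_m\in\{0,\pm1\}^d$ have disjoint supports in $B$. With at most $2m$ queries and $O(m\log 2m)$ FLOPS, one obtains numbers $\hat c_a$ such that $\sum_a(\hat c_a-\langle v,\chi_a\rangle)^2\le\eta^2$.*

Applying this to the coordinate vectors of a set $I\subseteq B$ gives a vector supported in $I$ and within distance $\eta$ of $v_I$. We call it a *reading* of $v$ on $I$.

### 2.1 Locating the large entries

Number the coordinates of $B$ from $1$ to $|B|$, and fix a power of two $n\ge d$. A *cell* is a dyadic subinterval of $\{1,\dots,n\}$. Positions beyond $|B|$ are ignored, and cells containing no coordinate are dropped. We identify $B$ with the cell of length $n$.

> **Algorithm 1: Search$(C,\tau)$, for a cell $C$.**
> 1. Set $\mathcal P=\{C\}$.
> 2. Repeat $r$ times:
>    - Draw a fresh vector $\chi$ of 4-wise independent uniform signs.
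>    - Measure $\langle v,\chi_P\rangle$ for all $P\in\mathcal P$, using Lemma 2.1.
>    - Halve every cell of length above one whose measurement exceeds $\tau/4$ in magnitude.
> 3. Return the set $F$ of coordinates lying in cells of length one.

Call $i\in C\setminus F$ *missed* if $|v_i|\ge\tau$.

**Lemma 2.2.** *Let $r\ge16\log_2n$. With probability at least $1-ne^{-r/128}$, the missed entries of $v$ have Euclidean norm at most $16\eta$. The final partition satisfies*
$$\mathbb E|\mathcal P|\le1+r\Big(\min\Big\{\|v_C\|_0,\frac{64\|v_C\|^2}{\tau^2}\Big\}+\frac{64\eta^2}{\tau^2}\Big).\tag{3}$$

In the analysis we *repair* a search whose missed entries have norm above $16\eta$, by adding them to $F$. A union bound will show that repairs are unlikely to be needed.

### 2.2 Sampling the small entries

Small entries may be too numerous to list. We therefore look for smaller entries in smaller random cells, and reweight them. Fix $t>0$ and an integer $M\ge0$ with $4^M<n$. Put $t_\ell=2^{M-\ell}t$.

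> **Algorithm 2: Block gradient estimation, given $T\subseteq B$.**
> 1. Set $I=T\cup\text{Search}(B,t_0)$. Let $h$ be a reading of $v$ on $I$.
> 2. Draw a uniform position in $\{1,\dots,n\}$. Let $C_\ell$ be the cell of length $4^{-\ell}n$ containing it.
> 3. For $\ell=1,\dots,M$, let $\tilde v^\ell$ be a reading of $v$ on $\text{Search}(C_\ell,t_\ell)\setminus I$.
> 4. Return $h$ and $q=\sum_{\ell=1}^M4^\ell\big(S_{t_\ell}(\tilde v^\ell)-S_{t_{\ell-1}}(\tilde v^\ell)\big)$.

The vector $h$ is supported in $I$, and $q$ is supported in $B\setminus I$.

**Theorem 2.3.** *Suppose that $M=0$ or $\eta\le t/20$, and that searches are repaired. Then:*

*(i) $\|h-v_I\|\le\eta$. Moreover $v_{B\setminus I}=\mu+\nu$, with disjoint supports, $\|\mu\|\le16\eta$ and $\|\nu\|_\infty\le2^Mt$.*

*(ii) $v_B-\mathbb E(h+q)=b+b'$, where $b,b'$ are supported in $B$, $\|b\|\le17\eta$ and $\|b'\|_\infty\le2t$.*

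*(iii) $|q_i|\le2M4^Mt$ and $\mathbb Eq_i^2\le4M4^Mt^2$ for every $i$.*

## 3. The proposed algorithm: ZO-ABCD

Set
$$D=\frac R{\sqrt\rho},\quad N=\Big\lceil64\sqrt{LD^2/\varepsilon}\Big\rceil,\quad K=JN,\quad\theta=\frac D{\sqrt s},\quad t=\frac\theta{16N},\quad\Lambda=\log(ed).$$
The variants differ in two parameters:

- **ZO-ABCD-S** takes $\omega=J$ and $M=0$.
- **ZO-ABCD-M** takes $\omega=s$ and the largest integer $M\ge0$ with $M4^M\le N/(4\Lambda)$.

Let $n$ be the least power of two that is at least $\max\{d,2\cdot4^M\}$, and put
$$r=\lceil128\log(8nK(M+1))\rceil,\qquad\eta=\frac D{320N\sqrt\omega},\qquad\delta=\frac{8L\eta}{NH},$$
$$a_k=\frac{k+1}{8J^2L},\qquad A_k=\sum_{i<k}a_i=\frac{k(k+1)}{16J^2L}.$$

> **Algorithm 3: One run of ZO-ABCD.** Start from $x_0=w_0=z_0=0$. For $k=0,\dots,K-1$:
> 1. Set $y_k=(A_kx_k+a_kz_k)/A_{k+1}$.
> 2. Choose a block $B$ uniformly at random. Set $T_k=\{i\in B:|w_{k,i}|>\theta/2\}$.
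> 3. Apply Algorithm 2 to $v_k=Ja_kg(y_k)$, $B$ and $T_k$, obtaining $h_k$ and $q_k$.
> 4. Set $x_{k+1}=y_k-h_k/(Ja_kL)$.
> 5. Set $w_{k+1}=w_k-h_k-q_k$ and $z_{k+1}=S_\theta(w_{k+1})$.
>
> Return $x_K$.

The full method makes $\lceil\log_2(1/\zeta)\rceil$ runs and abandons any that exceeds the budget specified in Appendix B. It returns the completed output with the smallest oracle value, or $x_0$ if there is none.

The sample $q_k$ may have a large Euclidean norm. However, its entries are too small to carry a coordinate across the threshold $\theta$ in one step, so its variance does not enter the one-step progress inequality. To control the accumulated gradient, we use the classical fact that the range of $g$ has convex closure (Rockafellar, 1970), in the following form.

**Lemma 3.1.** *Under Assumptions 1 and 4, every convex combination of gradients of $f$ satisfies (1).*

**Theorem 3.2.** *Let $f$ satisfy Assumptions 1–4. Let $\zeta\in(0,1/2]$ and $c_0=4\cdot10^5$, and suppose that $\varepsilon>0$ satisfies*
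$$c_0R\Big(\kappa+\sqrt{\omega\sigma H/\rho}\Big)\le\varepsilon\le LR^2.\tag{4}$$
*With probability at least $1-\zeta$, ZO-ABCD returns $x$ with $f(x)-f^*\le\varepsilon$. It takes $O(J\sqrt{Q/\rho}\,\log(1/\zeta))$ iterations. On every execution, its queries, total FLOPS and memory (iterates included) are each at most:*

*(a) $\tilde O(s\sqrt Q)$ for ZO-ABCD-S, if the gradients are exactly $s$-sparse;*

*(b) $\tilde O(s\rho^{-3/2}\sqrt Q)$ for ZO-ABCD-M;*

*(c) $\tilde O(s\rho^{-2}Q)$ for ZO-ABCD-S in general.*

In (a), and in (b) with constant $\rho$, the amortized cost of an iteration is $\tilde O(s/J)$, against $\tilde O(d/J)$ for ZO-BCD-RC. No iteration needs more than $\tilde O(|B|)$ time or scratch space, since a search has at most $|B|$ cells. At a lower noise level, the memory in (a) can be reduced further.

**Corollary 3.3.** *If the gradients are exactly $s$-sparse and (4) holds with $\omega=s$, then ZO-ABCD-S run with $\omega=s$ achieves (a) with $\tilde O(s)$ total memory.*

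**Optimality.** Dorn et al. (2026, Theorem 2.1) consider $L$-smooth convex functions on $\mathbb R^s$ with a minimizer of norm at most $R$. For $Q\ge32$, they show that any randomized algorithm with success probability $2/3$ needs a budget of at least $s\min\{s,\sqrt Q\}/4096$ exact values. After adding $d-s$ dummy variables, these functions satisfy our assumptions with $\rho=1$, $\kappa=\sigma=0$ and $H=sL$. Thus, for $32\le Q\le s^2$, no query bound independent of $H$ improves on (a), or on (b) with constant $\rho$, by more than logarithmic factors.

## 4. Conclusion

Approximate gradient sparsity suffices for accelerated zeroth-order convex optimization, with computation and memory polylogarithmic in the dimension. The results are theoretical, and the constants and logarithmic factors have not been optimized. We do not know whether the dependence on $\rho$ is sharp, or whether (b) can be achieved at the noise level of (a) when $J\ll s$.

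## A. Proofs for Section 2

**Proof of Lemma 2.1.** Let $m'<2m$ be the least power of two that is at least $m$. Let $W$ be the Walsh–Hadamard matrix of order $m'$, so that $W/\sqrt{m'}$ is orthogonal. Put $c_a=\langle v,\chi_a\rangle$ for $a\le m$, and $c_a=0$ otherwise.

Each direction $u_b=\sum_{a\le m}W_{ba}\chi_a$ is supported in $B$ and has $\|u_b\|_\infty\le1$. By Assumptions 1–3 and (2),
$$\frac\alpha\delta\big(E_f(y+\delta u_b)-E_f(y)\big)=(Wc)_b+e_b,\qquad|e_b|\le\eta.$$
These numbers cost $m'+1\le2m$ queries. Multiplying by $W^\top/m'$ with the fast transform recovers $c$ with error $\|e\|/\sqrt{m'}\le\eta$. ∎

**Proof of Lemma 2.2.** Condition on the history before a round, and let $Y_P=\langle v,\chi_P\rangle$. Four-wise independence gives $\mathbb EY_P^2=\|v_P\|^2$ and $\mathbb EY_P^4\le3\|v_P\|^4$.

Call the round *good* for $i$ if the cell $P\ni i$ has $|Y_P|\ge\|v_P\|/2$. By the Paley–Zygmund inequality, this has conditional probability at least $3/16$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-ne^{-r/128}$ every $i\in C$ has at least $r/8$ good rounds. Assume this event.

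The cell of a missed coordinate $i$ is halved fewer than $\log_2n\le r/16$ times. Hence $i$ has at least $r/16$ good rounds in which its measurement has magnitude at most $\tau/4\le\|v_P\|/4$. In each of them, the measurement error on $P$ is at least $\|v_P\|/4$.

By Lemma 2.1, in any single round the cells with such an error satisfy $\sum_P\|v_P\|^2\le16\eta^2$. Summing over rounds gives
$$\frac r{16}\sum_{i\text{ missed}}v_i^2\le16r\eta^2,$$
which is the first claim.

A cell is halved only if $|Y_P|>\tau/8$ or its measurement error exceeds $\tau/8$. In one round, at most $\|v_C\|_0$ cells are of the first kind, and by Chebyshev's inequality their expected number is at most $64\|v_C\|^2/\tau^2$. At most $64\eta^2/\tau^2$ cells are of the second kind. Each halving adds at most one cell, so (3) follows. ∎

**Proof of Theorem 2.3.** For (i), use Lemma 2.1, and let $\mu$ consist of the entries outside $I$ that the first search missed.

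If $M=0$, then $q=0$ and $v_B-h=(v_I-h+\mu)+\nu$. Taking expectations gives (ii), and (iii) is trivial.

Now let $M\ge1$. Since $16\eta<t\le t_\ell$, no repaired search misses any entry. Condition on step 1 and fix $i\in B\setminus I$, so that $|v_i|<t_0$.

The function $\psi_\ell=S_{t_\ell}-S_{2t_\ell}$ is 1-Lipschitz and bounded in magnitude by $t_\ell$. It vanishes on $[-t_\ell,t_\ell]$ and is constant on each side of $[-2t_\ell,2t_\ell]$. As $\mathbb P(i\in C_\ell)=4^{-\ell}$, the ideal sample
$$q_i^\circ=\sum_{\ell=1}^M4^\ell\,\mathbf 1\{i\in C_\ell\}\,\psi_\ell(v_i)$$
has mean $S_t(v_i)-S_{t_0}(v_i)=S_t(v_i)$, which is within $t$ of $v_i$.

Suppose $i\in C_\ell$. If the search at level $\ell$ does not return $i$, then $\psi_\ell(\tilde v_i^\ell)=0=\psi_\ell(v_i)$. Otherwise $|\tilde v_i^\ell-v_i|\le\eta$. The two values of $\psi_\ell$ then differ by at most $\eta$, and they agree unless $t_\ell/2<|v_i|<4t_\ell$. This last condition holds for at most three levels. Therefore
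$$|\mathbb Eq_i-\mathbb Eq_i^\circ|\le3\eta\le t.$$
So $|v_i-\mathbb Eq_i|\le2t$ on $B\setminus I$, while $\|v_I-h\|\le\eta$. Averaging over step 1 proves (ii).

For (iii), note that $q_i=0$ if $i\notin C_1$. Otherwise let $\ell^*$ be the last level with $i\in C_{\ell^*}$. Then
$$|q_i|\le\sum_{\ell=1}^{\ell^*}4^\ell t_\ell\le2^{\ell^*+1}t_0\le2\cdot4^Mt.$$
In particular $q_i^2\le4t_0^2\sum_{\ell=1}^M4^\ell\mathbf 1\{i\in C_\ell\}$, and the right side has mean $4M4^Mt^2$. ∎

## B. Proofs for Section 3

**Proof of Lemma 3.1.** Let $\bar g$ be a convex combination of gradients. Averaging the corresponding tangent inequalities shows that $\phi(x)=f(x)-\langle\bar g,x\rangle$ is bounded below. For $\lambda>0$, the function $\phi(x)+\lambda\sqrt{1+\|x\|^2}$ therefore has a minimizer, at which $\|g(x)-\bar g\|\le\lambda$. So $\bar g$ is a limit of gradients, and (1) passes to limits. ∎

We next record consequences of the parameter choices. By (4), $N\le65\sqrt{LD^2/\varepsilon}$, and hence
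$$\frac{8L\eta}N=\frac{LD}{40N^2\sqrt\omega}\ge\frac{\varepsilon}{169000\,D\sqrt\omega}\ge2\sqrt{\sigma H}.$$
Since $Ja_k\le N/(8L)$, our choice of $\delta$ satisfies (2) in every iteration. Also $\eta/t=\sqrt{s/\omega}/20$, so Theorem 2.3 applies to both variants.

Put $\beta=K\eta/\sqrt J$. Using $\omega\ge J$, (4) and $A_K\le N^2/(8L)\le529D^2/\varepsilon$, we have
$$\beta\le D/320,\qquad K\eta^2\le\beta^2,\qquad\sqrt\rho\,\kappa A_K\le D/4,\qquad4^M\le N.\tag{5}$$

Lemmas B.1–B.4 concern one run with repaired searches and no budget. After a first repair, we may take the oracle to be exact. By induction all iterates are bounded by deterministic constants, so all expectations are finite.

Let $\mathbb E_k$ denote expectation given the history before iteration $k$. Each coordinate lies in the chosen block with probability $1/J$, so Theorem 2.3(iii) gives
$$\|q_k\|_\infty\le\frac\theta{32\Lambda},\qquad\mathbb E_kq_{k,i}^2\le\frac{\theta^2}{256\Lambda K}.\tag{6}$$

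Let $I_k$ be the set $I$ of iteration $k$, and write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Define
$$g_k=g(y_k),\qquad p_k=(v_k)_{I_k},\qquad G_m=\sum_{k<m}a_kg_k,$$
$$V^2=\sum_{k<K}\mathbb E\|p_k\|^2,\qquad Z=\max_{m\le K}\|z_m\|_{L^2}.$$

**Lemma B.1.** *The potential $\Phi_k=A_k(f(x_k)-f^*)+\frac12\|z_k\|^2$ satisfies*
$$\mathbb E_k\big[\Phi_{k+1}+\|p_k\|^2\big]\le\Phi_k-a_k\langle g_k,x^*\rangle+\frac{\eta}{\sqrt J}\|z_k\|+5\eta^2.$$

*Proof.* Assumption 2 gives
$$f(x_{k+1})-f(y_k)\le\frac{\|h_k-p_k\|^2-\|p_k\|^2}{2LJ^2a_k^2}.$$
Since $A_{k+1}/(2LJ^2a_k^2)=2(k+2)/(k+1)\in[2,4]$, it follows that
$$A_{k+1}\big(f(x_{k+1})-f(y_k)\big)\le-2\|p_k\|^2+4\eta^2.\tag{7}$$
By convexity and the definition of $y_k$,
$$A_{k+1}\big(f(y_k)-f^*\big)\le A_k\big(f(x_k)-f^*\big)+a_k\langle g_k,z_k-x^*\rangle.\tag{8}$$

Let $B$ be the chosen block. For $i\in B\setminus I_k$ we have $|w_{k,i}|\le\theta/2$ and $|q_{k,i}|\le\theta/2$, so $z_{k,i}=z_{k+1,i}=0$. On $I_k$ we have $q_k=0$, and outside $B$ the vector $w$ does not change. The scalar function $\frac12S_\theta^2$ has the 1-Lipschitz derivative $S_\theta$. Consequently
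$$\begin{aligned}\tfrac12\|z_{k+1}\|^2-\tfrac12\|z_k\|^2&\le-\langle z_k,h_k\rangle+\tfrac12\|h_k\|^2\\&\le-\langle z_k,(v_k)_B\rangle+\eta\|(z_k)_B\|+\|p_k\|^2+\eta^2.\end{aligned}\tag{9}$$
Finally, $\mathbb E_k(v_k)_B=a_kg_k$ and $\mathbb E_k\|(z_k)_B\|\le\|z_k\|/\sqrt J$. Add (7)–(9) and apply $\mathbb E_k$. ∎

**Lemma B.2.** *For every $m\le K$ we can write $w_m+G_m=e_m+e_m'$, where $\|e_m\|_{L^2}\le V+D/4$ and $\|e_m'\|_\infty\le\theta/4$.*

*Proof.* Decompose $w_m+G_m$ as
$$\sum_{k<m}\big(a_kg_k-\mathbb E_k(h_k+q_k)\big)+\sum_{k<m}(\mathbb E_kh_k-h_k)+\sum_{k<m}(\mathbb E_kq_k-q_k).$$

For the first sum, average Theorem 2.3(ii) over the $J$ disjoint blocks. Each term is a vector of Euclidean norm at most $17\eta/\sqrt J$ plus a vector with entries at most $2t/J$ in magnitude. The sum is thus a vector of Euclidean norm at most $17\beta$ plus one with entries at most $2Nt=\theta/8$.

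The second sum is a martingale. Its $L^2$ norm is at most
$$\Big(\sum_k\mathbb E\|h_k\|^2\Big)^{1/2}\le V+\sqrt K\eta\le V+\beta.$$

Call the third sum $X$, and let $\lambda=16\Lambda/\theta$. By (6), the increments of $X_i$ are at most $1/\lambda$ in magnitude, and their conditional variances are at most $\Lambda/(\lambda^2K)$. Since $e^a\le1+a+a^2$ for $|a|\le1$, we get $\mathbb Ee^{\pm\lambda X_i}\le e^\Lambda$. Now $S_{\theta/8}(a)^2\le2\lambda^{-2}e^{\lambda|a|-2\Lambda}$, so
$$\mathbb E\|S_{\theta/8}(X)\|^2\le4d\lambda^{-2}e^{-\Lambda}\le D^2/64.$$
The remainder $X-S_{\theta/8}(X)$ has entries at most $\theta/8$ in magnitude.

Collect the two entrywise bounded parts in $e_m'$ and the rest in $e_m$. Then $\|e_m\|_{L^2}\le V+18\beta+D/8\le V+D/4$. ∎

**Lemma B.3.** *We have $V\le4D$ and $\|G_m\|_{L^2}\le12D/\sqrt\rho$ for all $m\le K$. Moreover, $\mathbb Ef(x_K)-f^*\le\varepsilon/16$.*

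*Proof.* We have $G_0=0$. For $m\ge1$, Lemma 3.1 applies to $G_m/A_m$. Using (5), Lemma B.2, $\|w_m-z_m\|_\infty\le\theta$ and $\theta\sqrt s=D$, we find
$$\sqrt\rho\,\|G_m\|\le\|G_m\|_{(s)}+D/4\le\|z_m\|+\|e_m\|+3D/2.$$
Hence
$$\sqrt\rho\,\|G_m\|_{L^2}\le Z+V+2D.\tag{10}$$

Sum Lemma B.1 over $k<m$, using $\Phi_0=0$ and $-\langle G_m,x^*\rangle\le D\sqrt\rho\,\|G_m\|$. For every $m\le K$ this gives
$$\mathbb E\Phi_m+\sum_{k<m}\mathbb E\|p_k\|^2\le U:=D(Z+V+2D)+\beta Z+5\beta^2.$$
In particular $Z^2\le2U$ and $V^2\le U$. Substituting these into the definition of $U$ and using (5) yields $U\le3D\sqrt U+4D^2$. Thus $U\le16D^2$.

It follows that $V\le4D$ and $Z\le6D$, and (10) gives the bound on $G_m$. Lastly $A_K\ge N^2/(16L)$, so
$$\mathbb Ef(x_K)-f^*\le256LD^2/N^2\le\varepsilon/16.\qquad∎$$

Let $\mathcal P_{k,\ell}$ be the final partition of the search at level $\ell$ in iteration $k$, with $C_0=B$. Define the *load* of the run by
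$$\mathcal L=\sum_{k<K}\Big(1+|T_k|+\sum_{\ell=0}^M|\mathcal P_{k,\ell}|\Big).$$

**Lemma B.4.** *In cases (a), (b) and (c) of Theorem 3.2, $\mathbb E\mathcal L$ is at most an absolute constant times, respectively,*
$$rsN,\qquad r\Lambda(M+1)^2sN/\rho,\qquad rsN^2/\rho.$$

*Proof.* If $|w_{k,i}|>\theta/2$, then Lemma B.2 gives $|(e_k-G_k)_i|>\theta/4$. By Lemma B.3, the expected number of such coordinates is at most
$$16\theta^{-2}\|e_k-G_k\|_{L^2}^2=O(s/\rho).$$
Each lies in the chosen block with probability $1/J$. Hence $\sum_k\mathbb E|T_k|=O(sN/\rho)$.

Next we bound $\mathcal E=J^{-1}\sum_k\mathbb E\|v_k\|^2$. The set of the $s$ largest entries of $v_k$ is determined before the block is drawn. Applying Theorem 2.3(i) to its intersection with the block gives
$$J^{-1}\|v_k\|_{(s)}^2\le\mathbb E_k\|p_k\|^2+256\eta^2+4^Mt^2s/J.$$
By (5), the expectations of the right side sum over $k$ to at most $V^2+256\beta^2+D^2/256\le17D^2$. Assumption 4 gives
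$$\rho\|v_k\|^2\le2\|v_k\|_{(s)}^2+2\rho\kappa^2J^2a_k^2.$$
Also $J\sum_ka_k^2\le Ja_{K-1}A_K\le A_K^2$. With (5), this yields $\rho\,\mathcal E\le35D^2$.

A coordinate lies in $C_\ell$ with conditional probability $4^{-\ell}/J$. For each level $\ell$, therefore,
$$\sum_k\frac{\mathbb E\|(v_k)_{C_\ell}\|^2}{t_\ell^2}=\frac{\mathcal E}{4^Mt^2}=O\Big(\frac{sN^2}{\rho\,4^M}\Big).$$
Moreover $K\le sN$ and $K\eta^2/t_\ell^2\le sN$. By (3) and $4^M\le N$,
$$\mathbb E\mathcal L=O\Big(\frac{r(M+1)sN^2}{\rho\,4^M}\Big).$$

For $M=0$ this is case (c). In case (b), maximality of $M$ gives $N/4^M<16\Lambda(M+1)$. In case (a), use instead the first term of the minimum in (3), with $\mathbb E_k\|(v_k)_B\|_0\le s/J$. ∎

**Proof of Theorem 3.2.** *Budget and success.* Count the load as it accrues, and abandon a run once it exceeds eight times the bound of Lemma B.4. In the repaired run, each of the following events has probability at most $1/8$:

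- Some search needs repair (Lemma 2.2 and a union bound over $K(M+1)$ searches).
- The load exceeds the budget (Lemma B.4 and Markov's inequality).
- $f(x_K)-f^*>\varepsilon/2$ (Lemma B.3 and Markov's inequality).

Outside these events, the actual run coincides with the repaired one and returns an $\varepsilon/2$-optimal point. The bounds hold conditionally on all earlier runs, so some run succeeds with probability at least $1-\zeta$.

Selecting by noisy values loses at most $2\sigma$. By (4) and $L\le H$, we have $\sigma\le\varepsilon^2/(c_0^2R^2H)\le\varepsilon/4$. The selected point is therefore $\varepsilon$-optimal.

*Queries.* A search uses at most $2r|\mathcal P|$ queries and returns at most $|\mathcal P|$ coordinates. Including readings, a run uses $O(r\mathcal L)$ queries, and $\tilde O(\mathcal L)$ FLOPS for its measurements.

*Updates and memory.* Store the non-zero entries of $w_k$ and of $u_k=A_k(x_k-z_k)$ in balanced search trees, together with the set $\{i:|w_{k,i}|>\theta/2\}$. Then
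$$y_k=S_\theta(w_k)+\frac{u_k}{A_{k+1}},\qquad u_{k+1}=u_k-A_{k+1}\Big(z_{k+1}-z_k+\frac{h_k}{Ja_kL}\Big).$$
The vector $u$ changes only on $I_k$, and $w$ only on $I_k\cup\operatorname{supp}q_k$. So listing the sets $T_k$, performing all updates and forming $x_K=z_K+u_K/A_K$ take $\tilde O(\mathcal L)$ time and space.

Four-wise independent signs can be evaluated in $\tilde O(1)$ time from a seed of $O(\log n)$ bits, using a random polynomial of degree at most three over the field with $n$ elements. One coordinate of a query requires lookups in $w_k$, $u_k$ and the current partition or reading set, one sign, and one Hadamard entry. It is thus available in $\tilde O(1)$ time, as the cost model requires.

Substituting $N=O(\sqrt{Q/\rho})$ into Lemma B.4 gives (a)–(c). ∎

**Proof of Corollary 3.3.** For $M=0$ the preceding proof uses only $\omega\ge J$, so it remains to bound the memory.

By Lemma 3.1, every convex combination of gradients is $s$-sparse. A generic convex combination of finitely many vectors has the union of their supports as its support. Hence all gradients are supported in one set $\Sigma$ of size at most $s$.

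With $\omega=s$ we have $\eta<t/4$, so a cell disjoint from $\Sigma$ is never halved. Each search therefore has $O(s\log n)$ cells, and returns only members of $\Sigma$ or their dyadic siblings. By induction, $w_k$ and $u_k$ are supported on these at most $2s$ coordinates. ∎
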